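# Symmetric Q-Matrices and Inertia

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real square matrix $M$ is a Q-matrix when its linear complementarity problem is solvable for every right-hand side. Kelly and Watson found a nonsymmetric $4\times4$ Q-matrix that is nondegenerate and is a limit of matrices that are not Q-matrices. We determine exactly when this can happen under symmetry. There is a symmetric nondegenerate Q-matrix with $\pi$ positive and $\nu$ negative eigenvalues that is a limit of symmetric non-Q-matrices if and only if $\pi\ge1$, $\nu\ge3$ and $\pi+\nu\ge5$. For every other inertia, symmetric nondegenerate Q-matrices survive all small real perturbations, symmetric or not. Explicit $5\times5$ integer matrices realize the two minimal unstable inertias.

## 0. NOTATION

Write $E^n$ for Euclidean $n$-space and $e_1,\dots,e_n$ for its standard basis. Inequalities and minima of vectors are taken componentwise. The submatrix of $M$ with rows $\alpha$ and columns $\beta$ is $M_{\alpha\beta}$. A matrix is *nondegenerate* if none of its principal minors vanishes.

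For symmetric $M$ put $\mu(x)=x^tMx$. The *inertia* of a nonsingular symmetric matrix is the pair $(\pi,\nu)$ counting its positive and negative eigenvalues. $M$ is *copositive* if $\mu(x)\ge0$ for all $x\ge0$, and *strictly copositive* if equality occurs only at $x=0$.

## 1. INTRODUCTION

The linear complementarity problem $(M/q)$ asks for a vector $z$ with

$$z\ge0,\qquad w=q+Mz\ge0,\qquad w^tz=0 .$$

$M$ is a *Q-matrix* if there is a solution for every $q$. We call a Q-matrix *stable* if all real matrices sufficiently close to it are Q-matrices.

Kelly and Watson [7] showed that nondegenerate Q-matrices of order 3 are stable (see also [13]), and constructed an unstable one of order 4. Morris [8] later found a matrix on the boundary of the Q-matrices with no vanishing minor of any kind. Characterizations of Q-matrices are given for orders up to 3 in [3, 4], in homological terms in [9], and for certain banded matrices in [10]. The standard sufficient condition for stability is a nonzero topological degree [2, 6].

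Kelly and Watson remark that eigenvalues say nothing about the Q-property in the absence of symmetry, and they end by asking for broad open classes of Q-matrices. This suggests asking whether symmetry removes the instability they found. The symmetric case is the one that arises in quadratic programming, since $(M/q)$ then describes the Karush–Kuhn–Tucker points of $\frac12\mu(z)+q^tz$ on the nonnegative orthant. We know of no earlier answer.

We show that symmetry postpones the instability of nondegenerate Q-matrices by exactly one order, and we find all the inertias in which it occurs. Each inertia with $\pi\ge1$, $\nu\ge3$ and $\pi+\nu\ge5$ contains a symmetric nondegenerate Q-matrix that is unstable even under symmetric perturbations. In the remaining inertias, every symmetric nondegenerate Q-matrix is stable.

Three of the tools are adapted from variational analysis. Lemma 1 is a version of the mountain pass theorem [1, 11]. Lemma 4 is in the spirit of Hofer's computation of the index of a mountain pass point [5]. The reduction to the plane in Theorem 3 is an instance of Toland's duality [12]. The forms we need are proved here.

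Section 2 collects the preliminaries. Section 3 treats matrices with at most two negative eigenvalues, and Sec. 4 proves that no symmetric example of order 4 exists. The $5\times5$ examples and the classification are in Sec. 5. The examples depend only on Sec. 2.

## 2. PRELIMINARIES ON DEGREE AND MOUNTAIN PASSES

The solutions of $(M/q)$ are the zeros of $\Phi_q(z)=\min(z,q+Mz)$. $M$ is an *$R_0$-matrix* if $\Phi_0$ vanishes only at the origin. In that case $\deg M$ denotes the Brouwer degree of $\Phi_0$ at the origin. The empty matrix has determinant and degree 1. We use the following standard facts [2].

**(F1)** A nondegenerate matrix is $R_0$, and each of its problems has finitely many solutions. If $M$ is $R_0$, then $|\Phi_0(z)|\ge c|z|$ for some $c>0$. Consequently, an $R_0$-matrix that is a limit of Q-matrices is a Q-matrix.

**(F2)** The $R_0$-matrices form an open set, on which the degree is locally constant. The degree is multiplicative under direct sums. A matrix of nonzero degree is a Q-matrix, and hence a stable one. For nondegenerate $M$ and generic $q$, $\deg M=\sum\operatorname{sgn}\det M_{\beta\beta}$, where $\beta$ runs over the supports of the solutions of $(M/q)$.

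**(F3)** A strictly copositive matrix has degree 1. A symmetric copositive $R_0$-matrix is strictly copositive. If $M$ is positive definite, then $(M/q)$ has a unique solution, which depends continuously on $q$.

**(F4)** A Q-matrix admits $x>0$ with $Mx>0$. In particular, it is not negative definite. If $M$ is a nondegenerate Q-matrix, then so is $M^{-1}$, and $\deg M^{-1}=\pm\deg M$. Permuting the indices, or passing to $DMD$ with $D$ positive diagonal, preserves the Q-property and the degree.

**DEFINITION.** A symmetric nondegenerate matrix is *split* if there are $h\in E^n$ and $a,b\ge0$ such that

$$h^ta<0<h^tb,\qquad \mu(a)<0,\qquad \mu(b)<0,$$

and $\mu$ is positive at every nonzero point of $W=\{z\ge0\mid h^tz=0\}$.

This property is also preserved by permutations and by passing to $DMD$.

**LEMMA 1.** *Let $M$ be split, let $q\in E^n$, and let $\psi$ be a smooth function of compact support. Put $f(z)=\frac12\mu(z)+q^tz+\psi(z)$. Then $r(z)=\min(z,\nabla f(z))$ has a zero. In particular, $M$ is a Q-matrix.*

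*Proof.* The map $r$ is globally Lipschitz, and $|r(z)|\to\infty$ as $|z|\to\infty$ by (F1). If $r$ has no zero, then $|r|\ge c>0$ everywhere.

The flow of $\dot z=-r(z)$ preserves the orthant in forward time, because $\dot z_i\ge-z_i$. On the orthant $r_i\,\partial_if\ge r_i^2$, so $f$ decreases along trajectories at rate at least $c^2$.

The function $f$ has a lower bound $m$ on $W$. Choose $\rho>0$ with $f(\rho a)<m$ and $f(\rho b)<m$. The trajectories of these two points never meet $W$, so they stay on opposite sides of it. The image of the segment $[\rho a,\rho b]$ under the flow therefore meets $W$ at every time. But the maximum of $f$ on this image tends to $-\infty$, a contradiction. ∎

**COROLLARY.** *Let $M$ be symmetric and nondegenerate, with all diagonal entries equal to $-d<0$ and all entries at least $-d$. Suppose the indices can be divided into nonempty sets $I,J$ with $M_{ij}>d$ for all $i\in I$, $j\in J$. Then $M$ is split, and hence is a Q-matrix.*

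*Proof.* Let $h$ be $-1$ on $I$ and $1$ on $J$. Take $a=e_i$ and $b=e_j$ with $i\in I$, $j\in J$. If $z\ge0$ has coordinate sum $s>0$ on both $I$ and $J$, then $\mu(z)>-ds^2-ds^2+2ds^2=0$. ∎

## 3. AT MOST TWO NEGATIVE EIGENVALUES

Let $M$ be symmetric and nonsingular, and write $q=Mv$. If $z$ solves $(M/q)$, then $u=z+v$ satisfies $Mu\ge0$ and $z^tMu=0$. Hence

$$\mu(v)=\mu(z)+\mu(u),\qquad q^tz=-\mu(z),\qquad q^tu=\mu(u).\tag{1}$$

When $\nu=1$, the set $\{\mu<0\}$ consists of two open convex cones $C$ and $-C$, and $x^tMy<0$ for all $x,y\in C$.

**LEMMA 2.** *Let $M$ be symmetric and nonsingular with $\nu=1$. If the nonnegative orthant meets $C$ but not $-C$, then $(M/Mv)$ has no solution for any $v\in C$.*

*Proof.* Suppose $z$ is a solution. By (1), either $\mu(z)<0$ or $\mu(u)<0$. In the first case $z\in C$, which contradicts $v^tMz=-\mu(z)>0$. In the second case $v^tMu=\mu(u)<0$, so $u\in C$. A nonnegative $x\in C$ then has $x^tMu<0$, although $Mu\ge0$. ∎

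As a by-product, this class has a test set of the kind sought in [7, Sec. 2].

**COROLLARY.** *Let $M$ be symmetric and nondegenerate with $\nu=1$, and let $v$ be an eigenvector for the negative eigenvalue. Then $M$ is a Q-matrix iff $(M/v)$ and $(M/-v)$ are solvable.*

*Proof.* Necessity is clear. If both problems are solvable, Lemma 2 shows that the orthant meets neither or both of $\pm C$. In the first case (F3) applies. In the second, $M$ is split with $h=v$. ∎

**THEOREM 3.** *A symmetric nondegenerate matrix with $\nu\le2$ is a Q-matrix iff its degree is nonzero. In particular, every such Q-matrix is stable.*

*Proof.* Sufficiency is (F2).

Necessity: The matrix $\begin{pmatrix}-1&2\\2&-1\end{pmatrix}$ has inertia $(1,1)$, and the choice $q=(-1,-1)^t$ shows that its degree is $-1$. By taking direct sums with it, we may assume $\nu=2$. We suppose $\deg M=0$ and construct an unsolvable problem.

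A *frame* is a representation $M=A^tA-B^tB$ in which $B$ has two rows and $\binom AB$ is square and nonsingular. Every frame satisfies $BM^{-1}B^t=-I$. If $\mu(v)>0$, then extending $v$ to an $M$-orthogonal basis gives a frame with $Bv=0$.

*Reduction to the plane.* Fix any frame. The matrix $P=M+2B^tB$ is positive definite. For $y\in E^2$ put

$$\varphi(y)=\min_{z\ge0}\left[\tfrac12\mu(z)+|y-Bz|^2\right].$$

The minimizer $z(y)$ is the unique solution of $(P/-2B^ty)$. Thus $\varphi$ is continuously differentiable and positively homogeneous of degree 2. Its gradient is $2F$, where $F(y)=y-Bz(y)$. The optimality conditions are

$$w(y):=Mz(y)-2B^tF(y)\ge0,\qquad w(y)^tz(y)=0.\tag{2}$$

Since $M$ is $R_0$, (2) shows that $F$ vanishes only at $0$.

We claim that $\deg F=\deg M$. Consider

$$G(z,y)=\big(\min(z,Pz-2B^ty),\;y-Bz\big).$$

In the variables $z$ and $y'=y-Bz$ this is $(\min(z,Mz-2B^ty'),y')$. Shrinking the term $2B^ty'$ to zero gives $\deg G=\deg M$.

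On the other hand, $H(z,y)=(\min(z,Pz-2B^ty),y)$ is a homeomorphism of degree 1 by (F3). Indeed, its first component equals $r$ exactly when $z-r$ solves $(P/(Pr-r-2B^ty))$. So $GH^{-1}$ has the form $(r,y)\mapsto(r,\tilde F(r,y))$, with $\tilde F(0,y)=F(y)$. Shrinking $r$ to zero in the second component gives $\deg G=\deg F$. Both homotopies vanish only at the origin, so the claim follows.

In polar coordinates write $\varphi=\rho^2g(\theta)$. On the unit circle, the radial and tangential components of $\nabla\varphi$ are $(2g,g')\ne(0,0)$. The zeros of $g$ are therefore simple. Let there be $2k$ of them. The curve $(2g,g')$ always crosses the vertical axis clockwise, so its winding number is $-k$. The radial direction itself turns once, and hence $\deg F=1-k$. Thus $k=1$, and we have shown:

(∗) *For every frame, $\{\varphi\le0\}$ meets the unit circle in one closed arc, and $\{\varphi>0\}$ meets it in the complementary nonempty open arc.*

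*Two sets of vectors.* Independently of the frame, define

$$X=\{x\ne0\mid x\ge0,\ \mu(x)\le0\},\qquad U=\{u\ne0\mid Mu\ge0,\ \mu(u)\le0\}.$$

For $x\in X$ we have $Bx\ne0$ and $\varphi(Bx)\le\frac12\mu(x)\le0$. For $u\in U$ and $z\ge0$,

$$\tfrac12\mu(z)+|Bu-Bz|^2=\tfrac12(z-u)^tP(z-u)+z^tMu-\tfrac12\mu(u).$$

The three terms on the right are nonnegative. If all vanished, $u=z$ would be a nonzero solution of $(M/0)$. Hence $\varphi(Bu)>0$.

Next let $y$ be an endpoint of the arc in (∗), and write $F=F(y)$. Put

$$x=z(y),\qquad u=M^{-1}w(y)=x-2M^{-1}B^tF.$$

From $\varphi(y)=0$ we get $\mu(x)=-2|F|^2<0$, and Euler's identity gives $y^tF=0$. Since $Bu=Bx+2F=y+F$, (2) gives

$$\mu(u)=u^tMx-2F^tBu=-2|F|^2<0.$$

So every frame supplies a pair

$$x\in X,\quad u\in U\qquad\text{with}\qquad v^tMx=v^tMu\ \text{ whenever }Bv=0.\tag{3}$$

*Separation.* Let $K$ be the compact set of unit vectors in $(-X)\cup U$. Suppose $0$ lies in the convex hull of $K$. Both $X$ and $U$ lie in pointed convex cones, so some $v\ne0$ is both a sum of members of $X$ and a sum of members of $U$. Then $v\ge0$ and $Mv\ge0$, and $\mu(v)>0$ because $M$ is $R_0$.

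Choose a frame with $Bv=0$. Then $0\in E^2$ is a nontrivial positive combination of points of the closed arc in (∗). It is also such a combination of points of the open arc. This is impossible, since one of the two arcs lies in an open half-plane bounded by a line through $0$.

Consequently there is a nonempty open set of vectors $q$ satisfying

$$q^tx<0\ \ (x\in X),\qquad q^tu>0\ \ (u\in U).\tag{4}$$

Choose one for which $v=M^{-1}q$ has $\mu(v)\ne0$. If $\mu(v)>0$, then (3), applied to a frame with $Bv=0$, contradicts (4). Hence $\mu(v)<0$.

If $z$ solved $(M/q)$, then (1) would give either $z\in X$ with $q^tz>0$, or $z+v\in U$ with $q^t(z+v)<0$. Both contradict (4). ∎

## 4. A CHARACTERIZATION IN ORDER FOUR

We first show that the Q-property supplied by Lemma 1 is stable in low orders.

**LEMMA 4.** *A split matrix of order at most 4 is a stable Q-matrix.*

*Proof.* Fix $q\ne0$. We show that some solution of $(M/q)$ has nonzero index as a zero of $\Phi_q$.

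Let $z^0$ be a solution, and let $w^0=q+Mz^0$. Let $\alpha$ and $\gamma$ be the supports of $z^0$ and $w^0$, and let $\beta$ consist of the remaining indices. Since $q\ne0$, we have $|\beta|\le3$. The Schur complement

$$S=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

is symmetric and nondegenerate. Put $x=z-z^0$, and use $s=(Mx)_\alpha$, $x_\beta$, $x_\gamma$ as coordinates. For $z$ near $z^0$ and small $p$ supported on $\beta$,

$$\Phi_{q+p}(z)=\big(s,\ \min(x_\beta,\ p_\beta+Sx_\beta+L(s,x_\gamma)),\ x_\gamma\big),\tag{5}$$

where $L$ is linear. Shrinking $L$ to zero shows that the index of $z^0$ is $\pm\deg S$.

Suppose this index is zero. Either $S$ has at most two negative eigenvalues or it is negative definite. By Theorem 3 and (F4), it is not a Q-matrix. Choose $p$ supported on $\beta$ with $(S/p_\beta)$ unsolvable. By (5), there is a fixed ball about $z^0$ in which $\Phi_{q+\epsilon p}$ has no zero for any sufficiently small $\epsilon>0$.

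Now suppose that all the solutions $z^1,\dots,z^k$ have index zero. Choose such vectors $p^j$ and disjoint balls for them. Let $\chi_j$ be smooth, supported in the $j$th ball, and equal to 1 on a smaller open ball $V_j$ about $z^j$. In Lemma 1 take

$$\psi(z)=\epsilon\sum_j\chi_j(z)\,(p^j)^tz .$$

On $V_j$ we have $r=\Phi_{q+\epsilon p^j}\ne0$. Outside these smaller balls, $|\Phi_q|$ has a positive lower bound and $|r-\Phi_q|=O(\epsilon)$ uniformly. So $r$ has no zero for small $\epsilon$, contrary to Lemma 1.

A zero of nonzero index persists under perturbation. Thus $(M'/q')$ is solvable for all real $M'$ and $q'$ sufficiently near $M$ and $q$. Compactness of the unit sphere completes the proof. ∎

**LEMMA 5.** *For every nondegenerate $M$,*

$$\deg M=\sum_{\alpha\subset\{1,\dots,n\}}(-1)^{|\alpha|}\deg(-M_{\alpha\alpha}).$$

*Proof.* Take $q$ generic. For each $\beta$, let $z^\beta$ be the vector supported on $\beta$ with $(q+Mz^\beta)_\beta=0$. Let $N(\beta)$ be the set of indices at which $q+Mz^\beta$ is negative.

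The problem $(-M_{\alpha\alpha}/-q_\alpha)$ has a solution with support $\beta$ exactly when $z^\beta\ge0$ and $\beta\subset\alpha\subset\beta\cup N(\beta)$. By (F2), each $\beta$ with $z^\beta\ge0$ therefore contributes

$$\operatorname{sgn}\det M_{\beta\beta}\sum_{\sigma\subset N(\beta)}(-1)^{|\sigma|}$$

to the right side. This is zero unless $N(\beta)$ is empty, that is, unless $z^\beta$ solves $(M/q)$. Now apply (F2) to $M$. ∎

**THEOREM 6.** *A symmetric nondegenerate matrix of order at most 4 is a Q-matrix iff it has nonzero degree or is split. Every such Q-matrix is stable.*

*Proof.* By (F2) and Lemma 4, it suffices to show that such a Q-matrix $M$ of degree zero is split. By Theorem 3 and (F4), its inertia is $(1,3)$.

The set $\{\mu>0\}$ now consists of two open convex cones $\pm C$, with $x^tMy>0$ for $x,y\in C$. Take $x^0>0$ with $Mx^0>0$, and name the cones so that $x^0\in C$. Every $z\ge0$ has $z^tMx^0\ge0$, so the orthant misses $-C$.

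Let $\Sigma$ be the simplicial complex of all $\alpha\subset\{1,2,3,4\}$ such that no nonnegative vector of $C$ has its support in $\alpha$. It contains the empty set but not the full set. For $\alpha\in\Sigma$, the matrix $-M_{\alpha\alpha}$ is copositive and has degree 1 by (F3). For $\alpha\notin\Sigma$, Lemma 2 applies to $-M_{\alpha\alpha}$, which therefore has degree 0. If $\Sigma$ has $f_0$ vertices, $f_1$ edges and $f_2$ triangles, Lemma 5 gives

$$\deg M=1-f_0+f_1-f_2 .\tag{6}$$

Call $j$ an *apex* if $\alpha\cup\{j\}\in\Sigma$ for all $\alpha\in\Sigma$. We claim that there is no apex. Given $j$, let $z$ solve $(M/q)$ for $q=Me_j-e_j$. (This direction lies between the two viewpoints of [7, Theorem 3].) Then $x=z+e_j$ satisfies $Mx=w+e_j$. Hence $\mu(x)=w_j+x_j>0$, and $x\in C$.

Let $\alpha$ be the support of $z$ with $j$ removed. Since $(Mx)_\alpha=0$, every vector supported in $\alpha$ is $M$-orthogonal to $x$, and so lies outside $C$. Thus $\alpha\in\Sigma$, while $x$ shows that $\alpha\cup\{j\}\notin\Sigma$. This proves the claim.

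We list the complexes for which (6) vanishes.

- If $f_0\le3$, then $\Sigma$ is a point, an edge, a path of two edges, or a filled triangle. Each has an apex.
- If $f_0=4$ and $f_2>0$, then $\Sigma$ is a filled triangle with a pendant edge, or a union of two or three filled triangles. Each has an apex.
- If $f_0=4$ and $f_2=0$, then $\Sigma$ is a graph with three edges. The star has an apex.

So $\Sigma$ is either a path of three edges, or the boundary of a triangle together with an isolated vertex.

In both cases the diagonal of $M$ is negative, and we scale it to $-1$. The three pairs that are not edges are then precisely those with $M_{ij}>1$.

We claim that $|M_{ij}|<1$ on the edges. By (F4), everything proved so far applies to $M^{-1}$, so its complex also has exactly three edges. Suppose $|M_{ij}|>1$. Since $\det M<0$, Jacobi's identity shows that the $2\times2$ principal submatrix of $M^{-1}$ on the complementary pair has positive determinant. As $M^{-1}$ has only one positive eigenvalue, this submatrix is negative definite, and it gives an edge of the complex of $M^{-1}$. Hence at most three pairs have $|M_{ij}|>1$. Nondegeneracy excludes $|M_{ij}|=1$, and the claim follows.

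Suppose $\Sigma$ is the path with edges $12,23,34$. Let $z$ solve $(M/q)$ for $q=(1,-1,-1,1)^t$. Then

$$w_1+w_4=2+(M_{14}-1)(z_1+z_4)+(M_{12}+M_{24})z_2+(M_{13}+M_{34})z_3>0 .$$

So $z_1z_4=0$. After reversing the indices if necessary, $z_4=0$. If also $z_1=0$, then

$$w_2+w_3=-2+(M_{23}-1)(z_2+z_3)<0,$$

which is impossible. Hence $w_1=0$, that is, $z_1=1+M_{12}z_2+M_{13}z_3$. With $c=M_{23}+M_{12}M_{13}$ we obtain

$$w_2=(M_{12}-1)+(M_{12}^2-1)z_2+cz_3,$$
$$w_3=(M_{13}-1)+cz_2+(M_{13}^2-1)z_3 .$$

The condition $w_2\ge0$ forces $c>0$ and $z_3>0$. Then $w_3>0$, contradicting complementarity.

Therefore $\Sigma$ is the boundary of a triangle $I$ together with an isolated vertex $j$. The corollary to Lemma 1, with $J=\{j\}$, shows that $M$ is split. ∎

The last case does occur. The matrix

$$\begin{bmatrix}-4&3&3&5\\3&-4&3&5\\3&3&-4&5\\5&5&5&-4\end{bmatrix}$$

is split and has inertia $(1,3)$. By (6), its degree is $1-4+3=0$. So the degree criterion of Theorem 3 does not extend to three negative eigenvalues.

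## 5. UNSTABLE SYMMETRIC Q-MATRICES

For $t\in\{24,30\}$ and $0\le\epsilon<1$, let

$$M(t,\epsilon)=\begin{bmatrix}
-6&3&18&24&t\\
3&-6&3&7+\epsilon&24\\
18&3&-6&3&18\\
24&7+\epsilon&3&-6&3\\
t&24&18&3&-6
\end{bmatrix},\qquad
q(\epsilon)=\begin{bmatrix}6\\-3-\epsilon\\-18\\-3-\epsilon\\6\end{bmatrix}.$$

Both are unchanged when the order of the indices is reversed.

**LEMMA 7.** *$M(24,0)$ and $M(30,0)$ are nondegenerate Q-matrices, of inertias $(2,3)$ and $(1,4)$ respectively. For both values of $t$ and $0<\epsilon<1$, the problem $(M(t,\epsilon)/q(\epsilon))$ has no solution.*

*Proof.* Write $M=M(t,0)$.

*Inertia and minors.* Reversal decomposes $E^5$ into two $M$-orthogonal subspaces, on which

$$\mu(x,y,s,y,x)=-6(s-6x-y)^2+(2t+204)x^2+180xy+8y^2,$$
$$\mu(x,y,0,-y,-x)=-2\left[(t+6)x^2+42xy+13y^2\right].$$

The first form has inertia $(1,2)$ for both values of $t$. The second is indefinite for $t=24$ and negative definite for $t=30$. This gives the stated inertias, and $\det M\ne0$.

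The principal minors of orders 1 and 2 are visibly nonzero. A principal minor of order 3 with off-diagonal entries $a,b,c$ equals $6(a^2+b^2+c^2-36)+2abc$. It is positive, because $a,b,c$ are positive and one of them exceeds 6. The principal minors of order 4 are as follows, and none vanishes for $t=24$ or $t=30$.

| Deleted index | Minor |
|---|---|
| 1 or 5 | $-58707$ |
| 2 or 4 | $-27(t^2+284t-3036)$ |
| 3 | $(t-735)(13t-363)$ |

*The Q-property.* Suppose $(M/q)$ has no solution. We derive inequalities on $q$, and then use them to exhibit a solution.

The principal submatrix on $\{1,2\}\cup\{4,5\}$ is a Q-matrix by the corollary to Lemma 1. Solve its problem and put $z_3=0$. Then $w_3\ge q_3$, so we must have

$$q_3<0.\tag{7}$$

The principal submatrix on $\{1\}\cup\{3,4,5\}$ is a Q-matrix for the same reason. Solve its problem and put $z_2=0$. Then

$$4w_2=w_1+w_3+(4q_2-q_1-q_3)+z_4+(78-t)z_5 .$$

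Since $w_2$ must be negative,

$$4q_2<q_1+q_3.\tag{8}$$

We next show that

$$q_1+2q_2<0.\tag{9}$$

If $q_1<0$, this follows from (7) and (8). If $q_1\ge0$, put

$$z_2=0,\qquad z_1=\tfrac16(q_1+18z_3+24z_4+tz_5),$$

so that $w_1=0$. Rows 3, 4, 5 become a complementarity problem in $z_3,z_4,z_5$ whose matrix has entries $M_{ij}+\frac16M_{i1}M_{1j}$. These are all positive, so the problem has a solution by (F3). For this solution $z_1\ge q_1/6\ge0$, and $w_2\ge q_2+3z_1\ge q_2+q_1/2$. Again $w_2$ must be negative, which proves (9).

Adding (8) and (9) gives $6q_2<q_3<0$. By reversal, $6q_4<q_3<0$. Now take $z_1=z_3=z_5=0$ and

$$z_2=-\frac{6q_2+7q_4}{13}>0,\qquad z_4=-\frac{7q_2+6q_4}{13}>0 .$$

Then $w_2=w_4=0$ and $w_3=q_3-3(q_2+q_4)>0$. By (7) and (8),

$$w_1\ge q_1+24z_4>q_1-4q_2>-q_3>0,$$

and $w_5>0$ by reversal. So $z$ is a solution after all, and $M$ is a Q-matrix.

*The perturbed problem.* Suppose $z$ solves $(M(t,\epsilon)/q(\epsilon))$, where $0<\epsilon<1$. If $z_1>0$, then $w_1=0$, and so

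$$z_1=1+\tfrac12z_2+3z_3+4z_4+\tfrac t6z_5 .$$

It follows that

$$w_5\ge6+tz_1-6z_5>0,\qquad w_4\ge-4+24z_1-6z_4>0,\qquad w_3\ge-18+18z_1-6z_3\ge48z_3 .$$

Complementarity gives $z_3=z_4=z_5=0$. But then $w_2=-\epsilon-\frac92z_2<0$. Hence $z_1=0$, and $z_5=0$ by reversal.

Put $s=z_2+z_4$. The condition $w_3\ge0$ says that $s\ge6+2z_3$. If $z_4=0$, then $w_2=-3-\epsilon-6s+3z_3<0$. So $z_4>0$, and likewise $z_2>0$. Therefore

$$0=w_2+w_4=-6-2\epsilon+(1+\epsilon)s+6z_3\ge4\epsilon>0,$$

a contradiction. ∎

Call an inertia *unstable* if some symmetric nondegenerate Q-matrix of that inertia is a limit of symmetric matrices that are not Q-matrices.

**LEMMA 8.** *If $(\pi,\nu)$ is unstable, then so are $(\pi+1,\nu)$ and $(\pi,\nu+1)$.*

*Proof.* Let $M$, of order $n$, exhibit the instability of $(\pi,\nu)$. For $(\pi+1,\nu)$, use $M\oplus[1]$.

For $(\pi,\nu+1)$ we nearly duplicate an index. Given a symmetric $A$ of order $n$ and $\delta\ge0$, let

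$$D_\delta(A)=\begin{bmatrix}A&Ae_1+\delta e_1\\(Ae_1+\delta e_1)^t&A_{11}\end{bmatrix}.$$

This matrix is unchanged when the indices $1$ and $n+1$ are exchanged. For $z\in E^{n+1}$ put $\bar z=(z_1+z_{n+1},z_2,\dots,z_n)^t$. We need three properties.

(i) If $A$ is a Q-matrix, so is $D_\delta(A)$. Indeed, we may assume $q_{n+1}\ge q_1$. Solve the first $n$ rows with $z_{n+1}=0$. Then $w_{n+1}=w_1+(q_{n+1}-q_1)+\delta z_1\ge0$.

(ii) If $A$ is $R_0$ and is not a Q-matrix, then $D_\delta(A)$ is not a Q-matrix for small $\delta$. Indeed, when $q_{n+1}=q_1$, a solution $z$ for $D_0(A)$ gives a solution $\bar z$ for $A$ with right-hand side $(q_1,\dots,q_n)^t$. So $D_0(A)$ is $R_0$ and is not a Q-matrix, and (F1) applies.

(iii) If $A$ ranges over a compact set of symmetric nondegenerate matrices, then for all small $\delta>0$ each $D_\delta(A)$ is nondegenerate and has one more negative eigenvalue than $A$. The inertia follows from

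$$z^tD_\delta(A)z=\bar z^t\left(A+\tfrac\delta2e_1e_1^t\right)\bar z-\tfrac\delta2(z_1-z_{n+1})^2 .$$

The same identity shows that the principal submatrices containing both $1$ and $n+1$ are nonsingular. The others are, up to reordering, principal submatrices of $A$.

Choose a symmetric non-Q-matrix $M'$ so close to $M$ that every $A_s=(1-s)M+sM'$, $0\le s\le1$, is nondegenerate of inertia $(\pi,\nu)$. Fix $\delta>0$ small enough for (ii) at $M'$ and for (iii) on this segment.

By (F1), the set of $s$ for which $D_\delta(A_s)$ is a Q-matrix is closed. It contains $0$ but not $1$. If $s^*$ is its largest element, then $D_\delta(A_{s^*})$ exhibits the instability of $(\pi,\nu+1)$. ∎

**THEOREM 9.** *The inertia $(\pi,\nu)$ is unstable iff*

$$\pi\ge1,\qquad\nu\ge3,\qquad\pi+\nu\ge5 .$$

*For every other inertia, each symmetric nondegenerate Q-matrix is an interior point of the set of all real Q-matrices of its order.*

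*Proof.* Each pair satisfying the three inequalities is componentwise at least $(2,3)$ or at least $(1,4)$, so Lemmas 7 and 8 apply.

Any other pair has $\pi=0$, or has $\nu\le2$, or equals $(1,3)$. In the first case there are no Q-matrices, by (F4). The second case is Theorem 3, and the third is Theorem 6. ∎

**COROLLARY.** *The symmetric nondegenerate Q-matrices of order $n$ form an open subset of the symmetric matrices iff $n\le4$.*

## 6. CONCLUSION

The Kelly–Watson example has a symmetric counterpart of order 5, and none of smaller order. Among symmetric nondegenerate matrices, the degree decides the Q-property when there are at most two negative eigenvalues. With three, Q-matrices of degree zero appear in order 4, and unstable ones appear in order 5.

For symmetric nondegenerate matrices with one negative eigenvalue, two eigenvectors form a test set. With two negative eigenvalues, the proof of Theorem 3 finds an unsolvable right-hand side only by a separation argument. We do not know whether a comparably explicit test set exists in that case.

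## REFERENCES

1. A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, *J. Functional Analysis* 14:349–381 (1973).
2. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
3. J. T. Fredricksen, L. T. Watson, and K. G. Murty, A finite characterization of K-matrices in dimensions less than four, *Math. Programming* 35:17–31 (1986).
4. K. Ghorbal and C. Kozaily, On covering Euclidean space with Q-arrangements of cones, arXiv:2203.12333.
5. H. Hofer, A note on the topological degree at a critical point of mountainpass-type, *Proc. Amer. Math. Soc.* 90:309–315 (1984).
6. R. Howe and R. Stone, Linear complementarity and the degree of mappings, in *Homotopy Methods and Global Convergence*, Plenum, New York, 1983.
7. L. M. Kelly and L. T. Watson, Q-matrices and spherical geometry, *Linear Algebra and Appl.* 25:175–189 (1979).
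8. W. D. Morris, Jr., Counterexamples to Q-matrix conjectures, *Linear Algebra and Appl.* 111:135–145 (1988).
9. D. Q. Naiman and R. E. Stone, A homological characterization of Q-matrices, *Math. Oper. Res.* 23:463–478 (1998).
10. S. Pratihar, M. S. Gowda, and K. C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.
11. A. Szulkin, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 3:77–109 (1986).
12. J. F. Toland, Duality in nonconvex optimization, *J. Math. Anal. Appl.* 66:399–415 (1978).
13. L. T. Watson, Some perturbation theorems for Q-matrices, *SIAM J. Appl. Math.* 31:379–384 (1976); erratum by L. M. Kelly and L. T. Watson, *ibid.* 34:320–321 (1978).
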